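# Approximation Thresholds for Distributionally Risk-Receptive and Robust Multistage Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well multistage interdiction problems can be approximated with the help of an integer programming solver. We first show that a multistage program with irreversible state decisions and stage-wise independent uncertainty can be replaced by a two-stage program whose size is linear in the horizon. This holds for distributionally risk-receptive (DRR), risk-neutral, and distributionally robust (DRO) objectives. With doubled budgets, the two-stage solution is at least as good as the optimal multistage policy. When interdiction is priced instead of budgeted, it is within a factor $2-p_{\min}$ of optimal, where $p_{\min}$ is the least probability that the ambiguity set allows for a scenario. Our main result is that these constants are exact thresholds. For multistage maximum flow interdiction, every budget factor below $2$ is PSPACE-hard under all three risk attitudes, whatever multiplicative loss in the flow is tolerated. For every fixed polyhedral ambiguity set with $0<p_{\min}<1$, approximating the priced DRR model within any factor below $2-p_{\min}$ is PSPACE-hard. Hence, unless PSPACE collapses to the polynomial hierarchy, neither polynomially many cutting planes nor any compactly represented policies improve on the two-stage program in the worst case.

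## 1 Introduction

Multistage stochastic integer programs (MSIPs) model discrete decisions that are made while uncertain data is revealed over time. In many applications these decisions cannot be undone: a removed arc stays removed, and an installed unit of capacity stays installed. When the distribution of the data is only known to lie in an ambiguity set, the decision-maker may evaluate the future under the worst member of the set (DRO) or the best one (DRR).

As an example, consider an interdictor who observes the arc capacities of a network in each period and then permanently removes some arcs, so as to reduce the flow that an opponent can send. Kang and Bansal [16] introduced this multistage stochastic maximum flow interdiction problem (MS-MFIP), along with a facility location counterpart (MS-FLIP). They developed variants of stochastic dual dynamic programming (SDDP) for the DRR and DRO models and proved finite convergence. They give no bound on the number of iterations, and their experiments have at most six stages. A single stage is already NP-hard [25], and these algorithms call an integer programming solver in every stage. The natural question is therefore what such a solver can guarantee over a long horizon, given polynomially many calls on problems of polynomial size.

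In this paper, we show that the answer is a sharp threshold. With twice the budget, one integer program suffices for any horizon. With any smaller constant multiple of the budget, the problem is PSPACE-hard. For priced interdiction, we find the threshold of the DRR model as an explicit function of the ambiguity set.

*Notation.* We write $[d]=\{1,\dots,d\}$, and $x\vee x'$ for the componentwise maximum of two vectors.

### 1.1 Problem Formulation: Irreversible DRR- and DRO-MSIPs

Stage $t\in[T]$ has scenarios $\omega_t^1,\dots,\omega_t^{N_t}$ and a nonempty compact ambiguity set $\mathcal P_t$ of distributions on them. For $Z\in\mathbb R^{N_t}$, let

$$\rho_t[Z]=\min_{P\in\mathcal P_t}\sum_i P_iZ_i\quad\text{(DRR)},\qquad \rho_t[Z]=\max_{P\in\mathcal P_t}\sum_i P_iZ_i\quad\text{(DRO)}.$$

Singleton sets give the risk-neutral model. We define

$$p_{\min}=\min\{P_i:\ t\in[T],\ P\in\mathcal P_t,\ i\in[N_t]\}.$$

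The cost-to-go functions are $V_{T+1}=0$ and

$$V_t(x)=\rho_t\Big[\min_{\substack{x'\in\mathcal X,\ x'\ge x\\ f_t^\top(x'-x)\le b_t}}\big\{c_t^\top(x'-x)+\psi_t(x',\omega_t)+V_{t+1}(x')\big\}\Big].\tag{1}$$

Here $\psi_t$ is the operating cost, $f_t\ge0$ is the vector of interdiction costs, $b_t\in[0,\infty]$ is the budget, and $c_t\ge 0$ is the vector of prices. Let $v(\alpha,\beta)$ be the value $V_1(0)$ when all prices are multiplied by $\alpha$ and all budgets by $\beta$, and let $v=v(1,1)$. An instance is *budgeted* if all $c_t=0$, and *priced* if all $b_t=\infty$.

A *policy* maps scenario histories to decisions. A *selection* maps each scenario history to a member of the next ambiguity set. By backward induction, $v$ is the minimum over policies of the expected total cost under the best selection (DRR) or the worst selection (DRO).

In MS-MFIP, $\mathcal X$ consists of the incidence vectors of sets of interdictable arcs, and $\psi_t(x,\omega_t)$ is the maximum flow under the capacities of stage $t$ and scenario $\omega_t$ once the arcs in $x$ are removed. The budgeted version is the model of [16]. As there, some arcs may be non-interdictable.

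### 1.2 Contributions and Organization of this Paper

Sect. 2 reviews related work. The remaining sections contain the following results.

- *A two-stage approximation for every horizon.* In Sect. 3, we give a two-stage program whose value lies between $v(1,2)$ and $v(2-p_{\min},1)$.
- *Matching hardness.* In Sect. 4, we state our main results. The budget factor $2$ is optimal for MS-MFIP under each risk attitude, and the factor $2-p_{\min}$ is optimal for the priced DRR and risk-neutral models. Sect. 5 constructs the hard instances.
- *Limits of cutting planes and decision rules.* In Sect. 6, we deduce barriers for SDDP-type algorithms and for compactly represented policies. We also show that a Wasserstein radius that decreases with the decisions can make the DRR model inapproximable.

Sect. 7 concludes the paper. Appendix A lists abbreviations, and Appendix B contains all proofs. We make the following assumptions throughout.

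**Assumption 1.** The uncertainty is stage-wise independent, as expressed by (1), and $c_t,f_t,b_t$ are deterministic.

**Assumption 2.** The set $\mathcal X$ is a product of compact subsets of $\mathbb R_+$ that contain $0$. Each $\psi_t(\cdot,\omega)$ is real-valued, lower semicontinuous, and nonincreasing.

The minima in (1) are then attained. Besides MS-MFIP, Assumption 2 covers capacity expansion and MS-FLIP, where $\psi_t$ is the negative of the weighted distance. For MS-FLIP we require that doubled budgets leave at least one facility.

## 2 Literature Review

### 2.1 Multistage Programs and Their Two-Stage Approximations

Zou et al. [27] give a finitely convergent SDDP algorithm for MSIPs with binary states, and Kang and Bansal [16] treat DRR and DRO objectives. Huang and Ahmed [15] and Yu and Shen [26] bound the gap between two-stage and multistage capacity planning in terms of the data on a scenario tree. Wang et al. [24] study policies with a limited number of revisions, also on an explicit tree. The sampling-based approximation algorithms for multistage covering in [4, 23] are polynomial for a fixed number of stages.

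The idea behind Theorem 1 comes from boosted sampling [13] and stochastic online covering [10, 12]. One buys a solution for a simulated scenario path and repairs it on the real path. In particular, Gupta et al. [12] lose a factor of two in this way when they reduce independent arrivals to random-order arrivals. Theorem 1 is a deterministic form of this argument that handles nested ambiguity and hard budgets, and that yields the constant $2-p_{\min}$.

### 2.2 Hardness of Approximation

Chestnut and Zenklusen [5] study the approximability of single-stage flow interdiction. Exact optimization is PSPACE-hard for multistage programs with decision-dependent probabilities [9] and for multi-round protection-interdiction games [11]. Condon et al. [6] prove PSPACE-hardness of approximation for several stochastic problems; see also [1]. Their theorem underlies the hardness results for online matching [3, 19], where the hard ratio is close to one and far from the known algorithms. Hirahara and Ohsaka [14] recently obtained an exact threshold between NP and PSPACE for reconfiguration problems. We are not aware of an earlier threshold of this kind for multistage interdiction or covering.

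Our reduction uses the arithmetization of quantified formulas [17, 21, 22] and the standard device of merging polynomial claims along a curve. Making a debate resilient to errors and then checking it locally is the approach of Condon et al. [6] and Drucker [8]. A small constant resilience suffices for their purposes. We need the largest resilience that Theorem 1 permits, and Lemmas 1 and 2 provide it. Lemma 3 combines assignment testers [2, 7], parallel repetition [20], and the rounding of label lists from [18].

## 3 A Two-Stage Approximation for Irreversible MSIPs

The first stage chooses a *plan* $0=\bar x_0\le\bar x_1\le\dots\le\bar x_T$. The second stage chooses one *response* $u_t^i$ for each stage and scenario:

$$\begin{aligned}z^*=\min\ &\sum_{t\in[T]}\rho_t\Big[\big(c_t^\top(u_t^i-\bar x_{t-1})+\psi_t(u_t^i,\omega_t^i)\big)_{i\in[N_t]}\Big]\\ \text{s.t. }\ &\bar x_{t-1}\le\bar x_t\le u_t^i,\quad f_t^\top(u_t^i-\bar x_{t-1})\le2b_t,\quad \bar x_t,u_t^i\in\mathcal X,\qquad t\in[T],\ i\in[N_t].\end{aligned}\tag{2}$$

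A solution defines the policy that sets $x_t=x_{t-1}\vee u_t^i$ upon observing $\omega_t^i$.

**Theorem 1.** *For both DRR and DRO objectives,*

$$v(1,2)\ \le\ z^*\ \le\ v(2-p_{\min},1).$$

*The policy defined by an optimal solution of (2) respects the budgets $2b_t$ and has value at most $z^*$. In particular, $z^*\le v$ for budgeted instances, and $v\le z^*\le(2-p_{\min})v$ for priced instances with $\psi_t\ge0$.*

Program (2) has $\sum_tN_t$ copies of the stage problem, while the scenario tree has $\prod_tN_t$ leaves. For MS-MFIP with polyhedral ambiguity sets, its objective can be evaluated in polynomial time, so it can be solved in polynomial time with an NP oracle. It can also be written as one mixed-binary linear program. We express each $\psi_t$ as a minimum cut with binary variables, and then either dualize $\rho_t$ (DRO) or linearize the products of probabilities and binary variables (DRR).

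If instead the states are continuous and each $\psi_t$ is a minimization linear program with the state on its right-hand side, then the DRO version of (2) is a linear program.

*Remark 1.* Suppose that $\mathcal X$ is finite and the ambiguity set $\mathcal P_t(x_{t-1})$ depends on the state. Theorem 1 remains true if this set grows with the state (DRR) or shrinks with it (DRO). In that case (2) uses $\mathcal P_t(\bar x_{t-1})$, and $p_{\min}$ is also minimized over states.

## 4 Approximation Thresholds for MS-MFIP

Program (2) discards all dependence on the history. The next two theorems show that its guarantees are nevertheless the best that an integer programming solver can deliver. All capacities and finite budgets in the hard instances are polynomially bounded integers.

**Theorem 2 (Budgets).** *Fix $N\ge2$ and $1\le\beta<2-1/N$. Given a budgeted MS-MFIP instance with unit interdiction costs and $N$ equally likely scenarios per stage, it is PSPACE-hard to distinguish between the following cases.*

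- *(Y) Some policy respects the budgets $b_t$ and allows no flow in any stage on any scenario path.*
- *(N) Every policy that removes at most $\beta\sum_tb_t$ arcs on each scenario path allows a positive flow in some stage with probability at least $0.99$.*

In case (N), the policy may spend its total budget at whichever stages it likes. Thus the hardness does not come from rounding small stage budgets.

**Theorem 3 (Prices).** *Fix a rational polytope $\mathcal P$ of distributions on $N\ge2$ scenarios. Consider priced MS-MFIP with unit prices and $\mathcal P_t=\mathcal P$ for all $t$. Let $\alpha\ge1$ be a constant such that either*

- *(a) the objective is DRR, $p_{\min}>0$, and $\alpha<2-p_{\min}$; or*
- *(b) the objective is DRO, $\mathcal P$ contains the uniform distribution, and $\alpha<2-1/N$.*

*Given an instance and a number $L>0$, it is PSPACE-hard to distinguish $v\le L$ from $v>\alpha L$.*

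**Corollary 1.** *Consider MS-MFIP with polyhedral ambiguity sets.*

- *(a) In the budgeted model, under each of the three risk attitudes, a number in $[v(1,\beta),v]$ can be computed in polynomial time with an NP oracle if $\beta\ge2$. If $1\le\beta<2$, computing a number in $[v(1,\beta),Fv]$ is PSPACE-hard for every $F\ge1$.*
- *(b) In the priced DRR model with a fixed $\mathcal P$ as in Theorem 3(a), a number in $[v,\alpha v]$ can be computed in polynomial time with an NP oracle if $\alpha\ge2-p_{\min}$. This task is PSPACE-hard if $1\le\alpha<2-p_{\min}$.*

As an illustration, let $\mathcal P$ be the Wasserstein ball of radius $\epsilon$ around the uniform distribution on $N$ points, with rational radius and distances. Let $d$ be the least distance between two of the points, and suppose $\epsilon<d/N$. The cheapest way to lower a probability is to move mass between a closest pair, so $p_{\min}=1/N-\epsilon/d$. The threshold of the priced DRR model is then exactly

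$$2-\frac1N+\frac{\epsilon}{d}.$$

It increases linearly with the risk-receptiveness of the decision-maker.

## 5 Construction of the Hard Instances

We reduce from the PSPACE-complete problem of deciding a quantified formula $\Phi=Q_1z_1\cdots Q_nz_n\,\Psi(z)$, where $\Psi$ is in 3-CNF.

The arcs removed by the interdictor will record an interactive proof of $\Phi$, with challenges supplied by the scenarios. Extra budget lets the interdictor rewrite both messages and challenges after the fact. Near the threshold, it can rewrite most of the record. We therefore need a proof that stays sound when only a small fraction of its rounds are even partly genuine.

Fix a rational $p\in(0,1/2]$ and a constant $\delta\le0.01$ such that $1/\delta$ is an integer. Let $D$ be the larger of $2n$ and three times the number of clauses. Set

$$r=n(n+1),\qquad B=2r/\delta.$$

Let $K$ be the least integer such that $k=pK$ is an integer and

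$$k\ge\delta^{-2},\qquad 2^K\ge B^2,\qquad \big(2KrDB^4/\delta+B\big)\,e^{-2\delta^2p^2K}\le\delta.\tag{3}$$

Then $K=O(\log|\Phi|)$, so the field $\mathbb F$ with $2^K$ elements has polynomial size. We identify its elements with the subsets of $[K]$.

### 5.1 Transcripts that tolerate corrupted blocks

Let $g_0$ be the product, over the clauses of $\Psi$, of $1-\prod(1-\text{literal})$, where $\neg z_i$ is read as $1-z_i$. For a polynomial $g$ and a variable $z_i$, let $g^0$ and $g^1$ be the results of setting $z_i$ to $0$ and $1$. We use three operators:

$$\text{linearize: }(1-z_i)g^0+z_ig^1,\qquad \forall:\ g^0g^1,\qquad \exists:\ 1-(1-g^0)(1-g^1).$$

For $i=n,\dots,1$, linearize all $n$ variables in turn and then apply $Q_i$ to $z_i$. This produces polynomials $g_0,\dots,g_r$ over $\mathbb F$. Linearization does not raise the total degree, and quantifiers are applied only to multilinear polynomials, so all degrees are at most $D$. The polynomial $g_r$ is the constant $1$ if $\Phi$ is true and $0$ otherwise.

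For $\ell\in[r]$ and $a\in\mathbb F^n$, we have

$$g_\ell(a)=H_\ell\big(a,\,g_{\ell-1}(a^{\ell,0}),\,g_{\ell-1}(a^{\ell,1})\big).\tag{4}$$

Here $H_\ell$ is the expression for the $\ell$th operator, and $a^{\ell,0},a^{\ell,1}$ are obtained from $a$ by setting that operator's variable to $0$ and $1$.

A *message* $M$ specifies, for each level $\ell=0,\dots,r-1$, a polynomial curve $\gamma_\ell:\mathbb F\to\mathbb F^n$ of degree less than $B^2$ and a univariate polynomial $\theta_\ell$ of degree less than $DB^2$. By convention, every message has $\gamma_r\equiv0$ and $\theta_r\equiv1$.

A *transcript* is a sequence of $B$ *blocks* $(M_j,S_j)$, where $M_j=(\gamma_{j,\ell},\theta_{j,\ell})_\ell$ is a message and $S_j\in\mathbb F$. Fix pairwise distinct elements $\tau_0(j,j'),\tau_1(j,j')\in\mathbb F$ for $1\le j<j'\le B$. A transcript is *valid* if it satisfies two conditions.

- (V1) For all $j$, the polynomials $\theta_{j,0}$ and $g_0\circ\gamma_{j,0}$ are equal.
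- (V2) For all $j<j'<j''$ and $\ell\in[r]$, writing $a=\gamma_{j,\ell}(S_{j'})$, $\tau_0=\tau_0(j,j')$, and $\tau_1=\tau_1(j,j')$, we have
$$\gamma_{j'',\ell-1}(\tau_0)=a^{\ell,0},\qquad\gamma_{j'',\ell-1}(\tau_1)=a^{\ell,1},$$
$$\theta_{j,\ell}(S_{j'})=H_\ell\big(a,\theta_{j'',\ell-1}(\tau_0),\theta_{j'',\ell-1}(\tau_1)\big).$$

Validity can be checked in polynomial time. Because (V2) ranges over all triples, any $2r+1$ blocks contain a complete proof.

We call a message *wrong at level $\ell$* if the polynomial $\theta_\ell-g_\ell\circ\gamma_\ell$ is nonzero. An element of $\mathbb F$ is *blind* for the message if it is a root of one of these nonzero polynomials. Each message has at most $rDB^2$ blind elements.

**Lemma 1.**

- *(a) If $\Phi$ is true, each $M_j$ can be chosen as a function of $S_1,\dots,S_{j-1}$ so that the transcript is always valid.*
- *(b) If $\Phi$ is false, then among any $2r+1$ blocks of a valid transcript there are $j<j'$ such that $S_{j'}$ is blind for $M_j$.*

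### 5.2 Encoding transcripts as decisions

Messages are bit strings of a common polynomial length $\lambda$. Fix a prime $q\ge4/\delta^2$, and let $\mathbb E$ be the smallest extension of $\mathbb F_q$ with at least $q\lambda$ elements. View a message as a polynomial $\mu$ over $\mathbb E$ of degree less than $\lambda$ with $0/1$ coefficients. Its *codeword* lists $\Lambda(\mu(\xi))$ for all $\xi\in\mathbb E$ and all $\mathbb F_q$-linear maps $\Lambda:\mathbb E\to\mathbb F_q$.

This is a Reed–Solomon code concatenated with a Hadamard code. It has length $h=|\mathbb E|^2$. Two distinct codewords agree in at most a fraction $\lambda/|\mathbb E|+1/q\le2/q$ of the positions.

The *items* are the elements of

$$I=[B]\times[K]\times[h]\times\mathbb F_q.$$

Their coordinates are called block, slot, position, and symbol. To *write* a word $y\in\mathbb F_q^h$ in slot $s$ of block $j$ is to take the $h$ items $(j,s,\pi,y_\pi)$ with $\pi\in[h]$.

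Consider a valid transcript with $|S_j|=k$ for all $j$. Write the codeword of $M_j$ in every slot $s\in S_j$ of every block $j$. Let $\mathcal W$ be the family of item sets obtained in this way. Each has $\nu=Bkh$ items. Since codewords can be decoded by linear algebra, membership in $\mathcal W$ can be decided in polynomial time.

Each block will correspond to a run of consecutive stages, during which a random set $R_j\subseteq[K]$ of slots is *demanded*. A policy acquires items irreversibly. It *serves* a demand if, in the stage of the demand, it owns an item in every position of that slot. We call the demands *spread* if, for every $j$, every history before block $j$, and every $S\subseteq[K]$ with $|S|=k$,

$$\Pr\big[\,|R_j\setminus S|<(1-p-\delta)k\ \big|\ \text{history}\,\big]\le e^{-2\delta^2p^2K}.\tag{5}$$

**Lemma 2.** *Suppose that $\Phi$ is false and the demands are spread. For every policy, the following holds with probability at least $1-\delta$. If all demands are served, then the set $x\subseteq I$ of items owned at the end satisfies*

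$$|x\setminus w|\ge(1-p-3\delta)\nu\qquad\text{for all }w\in\mathcal W.$$

### 5.3 Verification by covering requirements

We must force the interdictor to own almost all of some $w\in\mathcal W$, and we may only use requirements that extra interdiction cannot violate. The next lemma does this with auxiliary items that are cheap for an honest interdictor and expensive otherwise.

**Lemma 3.** *Fix $\eta\in(0,1)$ and $\Gamma\ge1$. Given a circuit that recognizes a family $\mathcal W\subseteq2^I$, we can construct in polynomial time a set $U$ of new items with polynomially bounded positive integer weights, a polynomially bounded positive integer $m$, and a family $\mathcal H$ of nonempty subsets of $I\cup U$, with the following properties.*

- *(a) For each $w\in\mathcal W$, there is a set $u\subseteq U$ of weight $m$ such that $w\cup u$ meets every member of $\mathcal H$.*
- *(b) Let $x\subseteq I$, and let $u\subseteq U$ have weight at most $\Gamma m$. If $x\cup u$ meets every member of $\mathcal H$, then $|w\setminus x|\le\eta|I|$ for some $w\in\mathcal W$.*

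### 5.4 The network

Apply Lemma 3 with $\eta=\delta p/q$ and $\Gamma=2/\delta$, so that $\eta|I|=\delta\nu$. Give each item of $I$ the *size* $m/\delta$, and each item of $U$ a size equal to $\nu$ times its weight. Put $W=\nu m/\delta$. A member of $\mathcal W$ then has total size $W$, and the set $u$ in Lemma 3(a) has total size $\delta W$.

Each item $e$ is represented by nodes $e^-$ and $e^+$, joined by as many parallel interdictable arcs as its size. These arcs always have capacity $2W$. The interdictor *owns* $e$ once it has removed all of them. We add non-interdictable *connectors* from the source to each $e^-$, from each $e^+$ to the sink, and from $e^+$ to $\tilde e^-$ for all items $e\ne\tilde e$.

In a given stage and scenario, we can *require* any family of pairwise disjoint nonempty item sets. For each set, we form one source-sink path through its items and give the connectors on that path capacity $2W$. All other connectors have capacity $0$. The maximum flow is then $0$ if each required set contains an owned item, and at least $2W$ otherwise. Demanding a slot means requiring its $h$ positions, each of which is a set of $q$ items.

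The horizon begins with the $B$ blocks, in one of two forms.

- *Grouped blocks*, for $p=1/N$. The $K$ slots are divided into $k$ groups of $N$, with one stage per group. Scenario $i$ demands the $i$th slot of the group.
- *Bernoulli blocks.* There is one stage per slot. Scenario $1$ demands that slot, and the other scenarios require nothing.

The blocks are followed by one *witness stage* without requirements. Finally, there is one *check stage* for each member of $\mathcal H$, which is required in every scenario. The whole instance is constructed in polynomial time.

**Proposition 1.** *Suppose that $\Phi$ is false and the demands are spread. For every policy, with probability at least $1-\delta$, either some stage has flow at least $2W$ or at least $(2-p-4\delta)W$ arcs are removed.*

## 6 Implications for Solution Approaches and Decision-dependent Ambiguity

### 6.1 Cutting planes and decision rules

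Call functions $\phi_1,\dots,\phi_T$, with $\phi_{T+1}=0$, a *Bellman certificate* if each $\phi_t(x)$ is at most the right-hand side of (1) evaluated with $\phi_{t+1}$ in place of $V_{t+1}$. Backward induction then gives $\phi_1(0)\le v$.

When started from the lower bound $0$, the algorithms of [16, 27] maintain such a certificate for MS-MFIP. Indeed, each cut is valid for the current approximation of the next stage, and the approximations only increase.

**Corollary 2.**

- *(a) Let $\mathcal P$ and $\alpha$ be as in Theorem 3. If every instance has a Bellman certificate with $\phi_1(0)\ge v/\alpha$ that is computed by circuits of polynomial size, then $\mathrm{PSPACE}=\Sigma_2^p$.*
- *(b) Let $1\le\beta<2$. Suppose that every budgeted risk-neutral MS-MFIP instance has a policy of value at most $v$ that respects the budgets $\beta b_t$ and is computed by a polynomial-size circuit with NP-oracle gates. Then $\mathrm{PSPACE}=\Sigma_3^p$.*

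Part (a) covers polynomially many cuts of polynomial encoding length, however they are chosen. Part (b) covers decision rules, neural networks, and policies that solve an integer program in each stage. Neither part limits the time spent on finding the certificate or the policy.

### 6.2 Decision-dependent Wasserstein radii

Kang and Bansal [16] also study Wasserstein radii that are affine in the state. If the coefficients are nonnegative, Remark 1 applies to the DRR model with finite supports. This sign condition cannot be dropped.

**Corollary 3.** *Consider DRR MS-MFIP with $c_t=0$ and $b_t=\infty$. Let all ambiguity sets be singletons except the last, which is a Wasserstein ball whose radius is affine and decreasing in the state. Deciding whether $v=0$ is PSPACE-hard.*

## 7 Conclusion

We showed that irreversibility and stage-wise independence reduce a multistage program to a two-stage program at the cost of a factor of two. For maximum flow interdiction, any improvement of this factor is PSPACE-hard. The threshold is exactly $2$ in the budgeted model under all three risk attitudes. It is exactly $2-p_{\min}$ in the priced DRR and risk-neutral models when $p_{\min}>0$.

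For the priced DRO model with a fixed ambiguity set that contains the uniform distribution, we only locate the threshold in $[2-1/N,\,2-p_{\min}]$. We have also not determined it for fixed DRR ambiguity sets with $p_{\min}=0$. Our hard instances use capacity distributions that vary with the stage, so better guarantees may be possible for identically distributed stages, or for MS-FLIP.

## Appendix A List of Major Abbreviations

- *DRR/DRO*: distributionally risk-receptive/distributionally robust.
- *MSIP*: multistage stochastic integer program.
- *MS-MFIP/MS-FLIP*: multistage stochastic maximum flow/facility location interdiction problem.
- *SDDP*: stochastic dual dynamic programming.

## Appendix B Proofs

### B.1 Proof of Theorem 1 and Remark 1

Under both attitudes, $\rho_t$ is monotone, positively homogeneous, and commutes with adding a constant.

*First inequality.* Take a feasible solution of (2) and suppose that $x_{t-1}\ge\bar x_{t-1}$. Then $x_t=x_{t-1}\vee u_t^i$ satisfies

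$$x_t\ge u_t^i\ge\bar x_t,\qquad 0\le x_t-x_{t-1}\le u_t^i-\bar x_{t-1}.$$

By induction, the policy respects the budgets $2b_t$. After any history, its cost in stage $t$ and scenario $i$ is at most $c_t^\top(u_t^i-\bar x_{t-1})+\psi_t(u_t^i,\omega_t^i)$. Backward induction now bounds its value by the objective of (2).

*Second inequality.* Write $p=p_{\min}$, and let $V_t$ be the cost-to-go functions for prices $(2-p)c_t$ and budgets $b_t$. We construct a solution of (2) forward in time.

Given $\bar x_{t-1}$, let $x^i$ be an optimal successor of $\bar x_{t-1}$ in scenario $i$. Put

$$a_i=c_t^\top(x^i-\bar x_{t-1}),\qquad Z_i=a_i+\psi_t(x^i,\omega_t^i).$$

Choose $j$ to minimize $(1-p)a_j+V_{t+1}(x^j)$. Then

$$V_t(\bar x_{t-1})=\rho_t\Big[\big(Z_i+(1-p)a_i+V_{t+1}(x^i)\big)_i\Big]\ge\rho_t[Z]+(1-p)a_j+V_{t+1}(x^j).\tag{6}$$

Set $\bar x_t=x^j$ and $u_t^i=x^i\vee x^j$. These vectors belong to $\mathcal X$, and

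$$u_t^i-\bar x_{t-1}\le(x^i-\bar x_{t-1})+\mathbf 1_{i\ne j}\,(x^j-\bar x_{t-1}).$$

Hence the constraints of (2) hold, and the cost of response $i$ is at most $Z_i+\mathbf 1_{i\ne j}a_j$. Under every $P\in\mathcal P_t$, the last term has expectation $(1-P_j)a_j\le(1-p)a_j$. The $t$th term of (2) is therefore at most

$$\rho_t[Z]+(1-p)a_j\le V_t(\bar x_{t-1})-V_{t+1}(\bar x_t),$$

by (6). Summing over $t$ gives $z^*\le v(2-p,1)$.

For budgeted instances, $v(2-p,1)=v$. For priced instances, $v(1,2)=v$, and $\psi_t\ge0$ implies $v(2-p,1)\le(2-p)v$.

For Remark 1, the proof of the second inequality only evaluates $\rho_t$ at the state $\bar x_{t-1}$, so it is unchanged. In the first inequality, $x_{t-1}\ge\bar x_{t-1}$ implies that $\rho_t$ at $x_{t-1}$ is at most $\rho_t$ at $\bar x_{t-1}$. The backward induction therefore still applies. ∎

### B.2 Proof of Lemma 1

(a) Consider block $j''$ and a level $\ell\in[r]$. Condition (V2) prescribes $\gamma_{j'',\ell-1}$ at fewer than $B^2$ distinct points, and the prescribed values depend only on earlier blocks. Choose this curve by interpolation, and set $\theta_{j'',\ell-1}=g_{\ell-1}\circ\gamma_{j'',\ell-1}$. This polynomial has degree less than $DB^2$.

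Since $g_r\equiv1$, no message is wrong at any level. Thus (V1) holds, and the last equation of (V2) is (4).

(b) Let the blocks be $j_0<\dots<j_{2r}$, and suppose that the conclusion fails. We show by induction on $i=0,\dots,r$ that $M_{j_{2i}}$ is wrong at level $r-i$. This holds for $i=0$, because $\theta_r\equiv1$ and $g_r\equiv0$.

For the inductive step, let $\ell=r-i\ge1$ and $(j,j',j'')=(j_{2i},j_{2i+1},j_{2i+2})$. Put $a=\gamma_{j,\ell}(S_{j'})$. Since $S_{j'}$ is not blind for $M_j$, we have $\theta_{j,\ell}(S_{j'})\ne g_\ell(a)$. If $M_{j''}$ were not wrong at level $\ell-1$, then (V2) and (4) would give

$$\theta_{j,\ell}(S_{j'})=H_\ell\big(a,g_{\ell-1}(a^{\ell,0}),g_{\ell-1}(a^{\ell,1})\big)=g_\ell(a),$$

a contradiction. It follows that $M_{j_{2r}}$ is wrong at level $0$, which contradicts (V1). ∎

### B.3 Proof of Lemma 2

*Lists of messages.* For any $y\in\mathbb F_q^h$, fewer than $2/\delta$ codewords agree with $y$ in more than $\delta h$ positions. Otherwise, the agreement sets of $2/\delta$ such codewords would have a union of size more than

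$$\frac2\delta\,\delta h-\binom{2/\delta}{2}\frac{2h}{q}>h.$$

Fix a policy. For each $s\in R_j$, define a word $y^{j,s}$ from the items owned at the end of block $j$. In each position of slot $s$, take the least symbol whose item is owned, or $0$ if there is none. Let $\mathcal L_j$ be the set of messages whose codeword agrees with some $y^{j,s}$, $s\in R_j$, in more than $\delta h$ positions. Then $|\mathcal L_j|\le2K/\delta$, and $\mathcal L_j$ is determined by the history up to the end of block $j$.

*The exceptional event.* Call an outcome exceptional if one of the following holds.

1. There are $j<j'$, a message $M\in\mathcal L_j$, and a $k$-element set $S$ that is blind for $M$, such that $|R_{j'}\setminus S|<(1-p-\delta)k$.
2. Some block has $|R_j|<(1-p-\delta)k$.

For a fixed pair $j<j'$, the history before block $j'$ determines at most $(2K/\delta)rDB^2$ candidates for $S$, and (5) applies to each. For a fixed $j$, the second event is bounded by (5) with $S=[k]$. By the union bound and (3), the exceptional outcomes have probability at most $\delta$.

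*Counting items.* Take a non-exceptional outcome in which all demands are served. Then $x$ contains the word $y^{j,s}$ in slot $s$ of block $j$, for every $j$ and every $s\in R_j$. Let $w\in\mathcal W$ come from the transcript $(M_j,S_j)_{j\in[B]}$. Call block $j$ *close* if

$$M_j\in\mathcal L_j\quad\text{and}\quad|R_j\setminus S_j|<(1-p-\delta)k.$$

If there were $2r+1$ close blocks, Lemma 1(b) would produce the first exceptional event. Hence at most $2r=\delta B$ blocks are close.

Let $j$ be any other block. If $|R_j\setminus S_j|\ge(1-p-\delta)k$, then $x\setminus w$ has at least $h$ items in each slot of $R_j\setminus S_j$. Otherwise $M_j\notin\mathcal L_j$. Then $x\setminus w$ has at least $(1-\delta)h$ items in each slot of $R_j$, and $|R_j|\ge(1-p-\delta)k$.

In both cases, block $j$ contributes at least $(1-\delta)(1-p-\delta)kh$ items. Therefore

$$|x\setminus w|\ge(1-\delta)^2(1-p-\delta)\nu\ge(1-p-3\delta)\nu.\qquad∎$$

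### B.4 Proof of Lemma 3

We use two published results.

*Assignment testers* [2, 7]. For every $\eta'\in(0,1)$, there are a constant $\zeta>0$ and a polynomial-time algorithm that turns a circuit with input variables $I$ into a 3-CNF formula on a superset of $I$, with two properties. Every accepted input extends to a satisfying assignment. Every assignment that violates less than a $\zeta$ fraction of the clauses differs on $I$ from some accepted input in at most $\eta'|I|$ places.

*Parallel repetition* [20]. Fix $\zeta'>0$ and a bound on the number of answers. There is a constant $\chi<1$ such that, for every two-prover one-round game within this bound that has value at most $1-\zeta'$, the $\kappa$-fold parallel repetition has value at most $\chi^\kappa$.

*A family of games.* Apply the assignment tester with $\eta'=\eta/2$. For $x\subseteq I$, define a game $G_x$ as follows. The verifier chooses a *test*, which is a uniformly random clause with probability $1/2$ and a uniformly random item of $I$ otherwise. It then chooses a uniformly random variable of the test; the only variable of an item is the item itself. The first prover receives the test and assigns values to its variables. The second prover receives the chosen variable and assigns a value to it.

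The verifier accepts if all of the following hold:

- the two answers agree on the chosen variable;
- if the test is a clause, the first answer satisfies it;
- if the test is an item $e$ and the answer is $1$, then $e\in x$.

Suppose that $|w\setminus x|>\eta|I|$ for all $w\in\mathcal W$. A deterministic strategy of the second prover is an assignment. If it violates at least a $\zeta$ fraction of the clauses, the verifier rejects with probability at least $\zeta/6$. Otherwise it is within $\eta|I|/2$ of some $w\in\mathcal W$. It then sets more than $\eta|I|/2$ items outside $x$ to $1$, and the verifier rejects with probability at least $\eta/4$.

By parallel repetition, there is a constant $\kappa$ such that, for every such $x$, the repeated game $G_x^\kappa$ has value less than $1/\Gamma^2$.

*The covering requirements.* The questions of $G_x^\kappa$ are determined by a uniformly random outcome from a set $\mathcal O$ of polynomial size, and they do not depend on $x$. Let $U$ consist of the triples (prover, question, answer) for all questions that occur. The weight of a triple is the number of outcomes in which that prover receives that question. Put $m=2|\mathcal O|$.

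For each outcome, consider the condition that $u$ contains answers to its two questions which the verifier of $G_x^\kappa$ accepts. This condition is monotone in $x\cup u$. It depends on a bounded number of items, namely the answers to the two questions and at most $\kappa$ items of $I$. It also holds when all items are present. Its monotone conjunctive normal form thus says that $x\cup u$ meets each of a bounded number of nonempty sets. Let $\mathcal H$ consist of these sets over all outcomes.

(a) Extend $w$ to a satisfying assignment. Let $u$ contain, for each prover and question, the answer given by this assignment. Then $u$ has weight $2|\mathcal O|=m$, and every condition holds with $x=w$.

(b) For a random outcome, let $A_1$ and $A_2$ be the numbers of answers in $u$ to its two questions. Both are positive, and the expectation of $A_1+A_2$ is the weight of $u$ divided by $|\mathcal O|$, which is at most $2\Gamma$. Let each prover choose uniformly among its answers in $u$. By Jensen's inequality, the provers win $G_x^\kappa$ with probability at least

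$$\mathrm E\Big[\frac1{A_1A_2}\Big]\ge\mathrm E\Big[\frac4{(A_1+A_2)^2}\Big]\ge\frac1{\Gamma^2}.$$

By the choice of $\kappa$, some $w\in\mathcal W$ has $|w\setminus x|\le\eta|I|$. ∎

### B.5 Proof of Proposition 1

Take an outcome for which the conclusion of Lemma 2 holds, and suppose that no stage has flow at least $2W$. Then all demands are served. Let $x\subseteq I$ and $u\subseteq U$ be the items owned at the end. Since ownership is permanent, $x\cup u$ meets every member of $\mathcal H$.

If $u$ has weight more than $\Gamma m$, then more than $\Gamma m\nu=2W$ arcs have been removed. Otherwise, Lemma 3(b) gives a set $w\in\mathcal W$ with $|w\setminus x|\le\delta\nu$. By Lemma 2,

$$|x|=|x\setminus w|+|w|-|w\setminus x|\ge(2-p-4\delta)\nu.$$

Each item of $x$ accounts for $W/\nu$ removed arcs, which proves the claim. ∎

### B.6 Proof of Theorem 2

Take $p=1/N$, and choose $\delta$ so small that $\beta(1+\delta)<2-p-4\delta$. Use grouped blocks. Set the budget to $hm/\delta$ in each of the $Bk$ block stages, to $\delta W$ in the witness stage, and to $0$ in the check stages. Then $\sum_tb_t=(1+\delta)W$.

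Suppose that $\Phi$ is true. At the start of block $j$, the interdictor determines $M_j$ by Lemma 1(a), using $S_1=R_1,\dots,S_{j-1}=R_{j-1}$. It writes the codeword of $M_j$ in each demanded slot, which serves the demand and uses exactly the stage budget. Since $|R_j|=k$, it owns a member of $\mathcal W$ after the last block. In the witness stage, it acquires the set $u$ of Lemma 3(a). No stage has positive flow, so case (Y) holds.

Suppose that $\Phi$ is false. For a fixed $k$-element set $S$, the quantity $|R_j\setminus S|$ is a sum of $k$ independent indicators, one per group. Its mean is $k-|S|/N=(1-p)k$. Hoeffding's inequality bounds the probability in (5) by $e^{-2\delta^2k}\le e^{-2\delta^2p^2K}$, so the demands are spread. Since $\beta\sum_tb_t<(2-p-4\delta)W$ and $\delta\le0.01$, Proposition 1 gives case (N). ∎

### B.7 Proof of Theorem 3

Let $p=p_{\min}$ in case (a) and $p=1/N$ in case (b). In both cases, $p$ is rational and lies in $(0,1/2]$. Choose $\delta$ so small that

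$$(1-\delta)(2-p-4\delta)>\alpha(1+2\delta),$$

and set $L=(1+2\delta)W$. By Proposition 1, if $\Phi$ is false and a selection makes the demands spread, then every policy has expected cost at least

$$(1-\delta)(2-p-4\delta)W>\alpha L\tag{7}$$

under that selection.

(a) Number the scenarios so that some $P^*\in\mathcal P$ has $P^*_1=p$, and use Bernoulli blocks.

Suppose that $\Phi$ is true. In block $j$, the interdictor writes the codeword of the message $M_j$ from Lemma 1(a) in each demanded slot. If $|R_j|<k$, it writes the same codeword in $k-|R_j|$ further slots during the last stage of the block. It takes $S_j$ to be the first $k$ slots that contain the codeword. After the last block it owns a superset of a member of $\mathcal W$, and it then acquires the corresponding set $u$. No stage has positive flow.

Under the selection that always chooses $P^*$, the number $|R_j|$ is binomial with mean $k$ and variance at most $k$. By (3),

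$$\mathrm E\max\{|R_j|,k\}\le k+\sqrt k\le(1+\delta)k.$$

Each written slot costs $W/(Bk)$. Hence $v\le(1+\delta)W+\delta W=L$.

Suppose that $\Phi$ is false. Under any selection, each slot is demanded with conditional probability at least $p$, given the past. For a fixed $k$-element set $S$, the quantity $|R_j\setminus S|$ therefore stochastically dominates a binomial variable with parameters $K-k$ and $p$, conditionally on the history before block $j$. The mean of this variable is $(1-p)k$. Hoeffding's inequality bounds the probability in (5) by $e^{-2\delta^2k^2/K}=e^{-2\delta^2p^2K}$. Thus (7) holds for every selection and every policy, and $v>\alpha L$.

(b) Use grouped blocks. If $\Phi$ is true, the policy from the proof of Theorem 2 costs $(1+\delta)W\le L$ on every scenario path. If $\Phi$ is false, the selection that always chooses the uniform distribution makes the demands spread. Then (7) gives $v>\alpha L$. ∎

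### B.8 Proof of Corollary 1

The algorithms return $z^*$, and Theorem 1 gives their guarantees. The hardness in (b) is Theorem 3(a).

For the hardness in (a), choose $N$ with $\beta<2-1/N$. Equip the instances of Theorem 2 with any fixed polyhedral ambiguity set whose members have full support. In case (Y), $v=0$. In case (N), every policy that respects the budgets $\beta b_t$ allows a positive flow on some scenario path. This path has positive probability under every selection, so $v(1,\beta)>0$. A number in $[v(1,\beta),Fv]$ therefore distinguishes the two cases. ∎

### B.9 Proof of Corollary 2

(a) Consider the instance of Theorem 3. Under the hypothesis, $\Phi$ is false if and only if there is a polynomial-size Bellman certificate with $\phi_1(0)>L$. Since $\rho_t$ is monotone, being a certificate means that

$$\phi_t(x)\le\rho_t\Big[\big(c_t^\top(x^i-x)+\psi_t(x^i,\omega_t^i)+\phi_{t+1}(x^i)\big)_i\Big]$$

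for all $t$, all states $x$, and all states $x^1,\dots,x^N\ge x$. Each such inequality can be checked in polynomial time by maximum flow computations and linear programming. Hence falsity of $\Phi$, a PSPACE-complete problem, lies in $\Sigma_2^p$.

(b) Consider the instance of Theorem 2 with $\beta<2-1/N$. Under the hypothesis, $\Phi$ is true if and only if there is a polynomial-size oracle circuit whose policy respects the budgets $\beta b_t$ and allows no flow on every scenario path. A single path can be checked in polynomial time with an NP oracle. Hence truth of $\Phi$ lies in $\Sigma_3^p$. ∎

### B.10 Proof of Corollary 3

Take an instance of Theorem 2 with $N=2$ and $\beta=1$. Let $\bar b=\sum_tb_t$, let $d_x$ be the number of interdictable arcs, and drop the budgets.

Append a final stage with two scenarios at distance $1$ and reference probabilities $1/2$. In the first scenario, a new non-interdictable source-sink arc has capacity $1$. This arc has capacity $0$ in the second scenario and in all earlier stages. All connectors have capacity $0$ in the final stage. Let the Wasserstein radius at the incoming state $x$ be

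$$\epsilon(x)=\frac12+\frac{\bar b-\mathbf 1^\top x}{2d_x}\ \ge\ 0.$$

The ball contains a distribution that gives the first scenario probability zero if and only if $\epsilon(x)\ge1/2$, that is, $\mathbf 1^\top x\le\bar b$. Therefore $v=0$ if and only if some policy allows no flow and removes at most $\bar b$ arcs on every scenario path of the original instance. Such a policy exists in case (Y) and does not exist in case (N). ∎
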